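\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tod}{\stackrel{\mathcal D}{\to}}

\title{Maximum likelihood estimation of a common change point in panel data under a sharp signal-to-noise condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum likelihood estimator of a break shared by $m$ independent series of length $n$, drawn from a general smooth parametric family. Let $\Delta$ be the squared norm of the change in the parameters. Bhattacharjee, Banerjee and Michailidis (2017) obtained the rate and limit distribution of this estimator when $\Delta\gg m/\sqrt n$, and concluded that it needs more signal than least squares. We show that $\Delta\gg\sqrt m/n+m/n^2$ suffices. This is weaker than their least squares condition, and neither term can be improved. The error is of order $1/\Delta+m/(n\Delta^2)$ observations, which is the minimax rate in every such family. In the limit distribution, estimation of the panel parameters adds an independent Gaussian variable to each step of the log-likelihood ratio random walk. Its variance depends on the family only through the number of parameters. An explicit drift correction gives adaptive confidence intervals under the same signal condition. A split-sample likelihood estimator attains the minimax rate under the necessary condition $\Delta\gg\sqrt m/n$ alone.
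\end{abstract}

\section{Introduction}

A break shared by many series can be dated accurately even when it is invisible in each of them. Most of the theory concerns a shift in the mean. Bai (2010) analysed least squares, as well as a Gaussian quasi-likelihood for means and variances. Horv\'ath et al.\ (2017) and Bhattacharjee et al.\ (2019) allowed dependence between the series, and Wang and Shao (2023) reached much weaker signals with a U-statistic. Minimax questions for mean shifts are treated by Korostelev and Lepski (2008), Enikeeva and Harchaoui (2019), Liu et al.\ (2021), Pilliat et al.\ (2023) and Reale et al.\ (2026).

For counts, binary responses or censored data, the parameters can change while the mean does not, and the likelihood is the natural criterion. The general results known to us are those of Bhattacharjee, Banerjee and Michailidis (2017), henceforth BBM. With $m$ series of length $n$ and total squared parameter change $\Delta$, they use three conditions:
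\[
\text{(SNR1)}\ \ \frac{n\Delta}{m}\to\infty,\qquad
\text{(SNR2)}\ \ \frac{\sqrt n\,\Delta}{m}\to\infty,\qquad
\text{(SNR3)}\ \ \frac{\sqrt n\,\Delta}{m\sqrt{\log m}}\to\infty.
\]
The first serves for least squares. The second, with $\log m=o(n)$, serves for maximum likelihood (their Theorems 3.1 and 3.2). The third serves for adaptive inference (their Theorem 4.2). Their non-degenerate likelihood limits are thereby confined to $m=o(\sqrt n)$.

The aim of this paper is to find how much signal maximum likelihood needs. We obtain the rate, the limit distribution and adaptive confidence intervals under the single condition
\[
\textbf{(SNR}^*\textbf{)}\qquad \frac{n\Delta}{\sqrt m}\to\infty\quad\text{and}\quad\frac{n^2\Delta}{m}\to\infty .
\]
This is implied by (SNR1), so the likelihood does not need a stronger condition than the one BBM use for least squares. When $m=n$, the requirement falls from $\Delta\gg n^{1/2}$ to $\Delta\gg n^{-1/2}$. Non-degenerate limits are obtained for every $m=o(n^3)$.

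Both halves of (SNR$^*$) are of the right order. Without the first, no estimator is uniformly consistent. When $n^2\Delta/m$ is a small constant, maximum likelihood can be inconsistent, even in cases where a split-sample estimator finds the exact date.

BBM bound the estimation error of each panel in absolute value before summing over panels. We instead center these errors, so that they accumulate like $\sqrt m$. We then show that in a panel without a break their means cancel up to $O(n^{-2})$ per time step. This cancellation is the calculation behind the information criterion of Akaike (1973) and its link with cross-validation (Stone, 1977). What survives is a Bartlett correction (Lawley, 1956), which produces the term $m/n^2$.

\medskip\noindent
\textbf{Problem formulation.} The observations $\{X_{kt}:1\le k\le m,\ 1\le t\le n\}$ are independent, with
\[
X_{kt}\sim P_{\theta_k}\ \ (t\le t_0),\qquad X_{kt}\sim P_{\eta_k}\ \ (t>t_0),\qquad t_0=n\tau_n .
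\]
The family $\{P_\lambda:\lambda\in\Lambda\subset\mathbb R^d\}$ is fixed. The number $m\ge1$ and all parameters may depend on $n$, and limits are taken as $n\to\infty$. Fix $0<c^*<c_1<1/2$. We assume $\tau_n\in[c_1,1-c_1]$ and search over $\mathcal T_n=\mathbb Z\cap[c^*n,(1-c^*)n]$. Put
\[
\delta_k=|\theta_k-\eta_k|,\qquad \Delta=\sum_{k=1}^m\delta_k^2>0,\qquad r_n=\frac1\Delta+\frac{m}{n\Delta^2}.
\]
The first half of (SNR$^*$) is equivalent to $r_n=o(n)$.

Section 2 gives the rate and limit distribution, Section 3 shows that the condition and the rate are sharp, and Section 4 treats adaptive inference. The proofs are in Section 5.

\section{Maximum likelihood estimation of the common break}

The following assumptions are in force throughout.

\medskip\noindent\textbf{(M1)} $\Lambda$ is compact and convex. All $\theta_k,\eta_k$ lie in a fixed compact convex set $\Lambda_0\subset\operatorname{int}\Lambda$ with non-empty interior. The laws $P_\lambda$ are distinct and have positive densities $p_\lambda$ with respect to a measure $\nu$.

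\medskip\noindent\textbf{(M2)} $\ell(\lambda,x)=\log p_\lambda(x)$ is four times continuously differentiable in $\lambda$ on a neighborhood of $\Lambda$. The envelope $G(x)=1+\max_{1\le j\le4}\sup_{\lambda\in\Lambda}|\nabla^j\ell(\lambda,x)|$ satisfies $\sup_{\lambda\in\Lambda}E_\lambda G(X)^q<\infty$ for every $q$.

\medskip\noindent\textbf{(M3)} The Fisher information $I(\lambda)$ is positive definite on $\Lambda_0$.

\medskip
These conditions and those of BBM are not nested. We use a compact parameter space and four derivatives, where they use two for the rate and three for the limit. We need no sub-Gaussian tails and no bound on $\log m$, and $\ell$ need not be concave.

For $s\in\mathcal T_n$, let $\hat\theta_k(s)$ and $\hat\eta_k(s)$ maximize over $\Lambda$ the likelihoods of $(X_{kt})_{t\le s}$ and $(X_{kt})_{t>s}$, with ties broken lexicographically. Define
\[
L_k(s)=\sum_{t\le s}\ell(\hat\theta_k(s),X_{kt})+\sum_{t>s}\ell(\hat\eta_k(s),X_{kt}),\qquad L(s)=\sum_{k=1}^mL_k(s).
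\]
The maximum likelihood estimator (MLE) $\hat t=n\hat\tau_n$ is any measurable maximizer of $L$ over $\mathcal T_n$.

\medskip\noindent\textbf{Rate of convergence.} For the rate, the second half of (SNR$^*$) is needed only with a large constant.

\begin{theorem}\label{thm:rate} \textbf{Convergence rate.}
There are constants $C_0$ and $C$ such that, if $n\Delta/\sqrt m\to\infty$ and $n^2\Delta/m\ge C_0$, then
\[
\limsup_{n\to\infty}P\big(|\hat t-t_0|>xr_n\big)\le C/x\qquad\text{for all }x>0.
\]
\end{theorem}

The conclusion $n\Delta(\hat\tau_n-\tau_n)=O_P(1)$ of BBM's Theorem 3.1 follows whenever $n\Delta\to\infty$ and $m=O(n\Delta)$. For weaker signals the second term of $r_n$ dominates.

\medskip\noindent\textbf{Asymptotic distribution.} Let $K(a,b)=E_a\log(p_a/p_b)$, and put
\begin{gather*}
K_n^-=\sum_kK(\theta_k,\eta_k),\qquad K_n^+=\sum_kK(\eta_k,\theta_k),\qquad D_n=K_n^-+K_n^+,\\
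v_n=\frac{dm}{n\tau_n(1-\tau_n)},\qquad \rho_n=\frac{D_n+v_n}{D_n^2}.
\end{gather*}
By \eqref{eq:KL} below, $K_n^\pm\asymp\Delta$ and $\rho_n\asymp r_n$. For independent $X_k^-\sim P_{\theta_k}$, $X_k^+\sim P_{\eta_k}$ and $Z^\pm\sim\mathcal N(0,1)$, define
\begin{equation}\label{eq:xi}
\xi_n^-=\sum_k\log\frac{p_{\eta_k}}{p_{\theta_k}}(X_k^-)+\sqrt{v_n}\,Z^-,\qquad
\xi_n^+=\sum_k\log\frac{p_{\theta_k}}{p_{\eta_k}}(X_k^+)+\sqrt{v_n}\,Z^+ .
\end{equation}
The \emph{two-sided walk with steps $\xi^\pm$} is the process on $\mathbb Z$ that starts from $0$ at the origin and adds independent copies of $\xi^+$ when moving right and of $\xi^-$ when moving left.

\begin{theorem}\label{thm:limit} \textbf{Asymptotic distributions.} Suppose (SNR$^*$) holds.

\noindent\textbf{(a)} If $\rho_n\to0$, then $P(\hat t=t_0)\to1$.

\noindent\textbf{(b)} If $\rho_n\to\infty$ and $K_n^\pm/D_n\to\pi^\pm$, then
\[
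\frac{\hat t-t_0}{\rho_n}\tod\argmax_{u\in\mathbb R}\big\{B(u)-\pi^+\max(u,0)-\pi^-\max(-u,0)\big\},
\]
where $B$ is a two-sided standard Brownian motion. If $\max_k\delta_k\to0$, then $\pi^\pm=1/2$.

\noindent\textbf{(c)} Suppose $\rho_n\to\rho\in(0,\infty)$ and $\xi_n^\pm/D_n\tod\xi^\pm$, and that the two-sided walk $W$ with steps $\xi^\pm$ has almost surely a unique maximizer. Then $\hat t-t_0\tod\argmax_{h\in\mathbb Z}W(h)$.
\end{theorem}

\noindent\textbf{Discussion of Theorem \ref{thm:limit}.}
The sums in \eqref{eq:xi} are the steps of the log-likelihood when all $\theta_k,\eta_k$ are known. The whole cost of estimating these $2dm$ parameters is the Gaussian term. Under (SNR1) we have $v_n=o(D_n)$, this term disappears, and the three regimes reduce to the regimes $\Delta\to\infty$, $\Delta\to0$ and $\Delta\asymp1$ of BBM. In general the regime is decided by $\rho_n$ and not by $\Delta$. For example, if $m=n^2$ and $\Delta=n^{1/4}$, the limit is Brownian although $\Delta\to\infty$.

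\begin{remark}\label{rem:U}
Every subsequence has a further subsequence along which the limits required in (a), (b) or (c) exist, because $\xi_n^\pm/D_n$ is bounded in $L^4$ when $\rho_n$ is bounded. The only real restriction is therefore the following.

\smallskip\noindent\textbf{(U)} Every walk $W$ that arises as in (c) along a subsequence has almost surely a unique maximizer.

\smallskip\noindent This excludes ties caused by discrete log-likelihood ratios, and the argmax argument of BBM needs it too. The steps $\xi^\pm$ have negative means, so (U) holds if they have no atoms. This is so if $\liminf m/n>0$, since $v_n/D_n^2=\rho_n-1/D_n$ then stays away from zero in regime (c). It is also so if $\max_k\delta_k\to0$, since $\xi^\pm\sim\mathcal N(-1/2,\rho)$ by Lyapunov's theorem.
\end{remark}

\subsection{Illustrative examples}

\begin{Example}\textbf{Exponential families.}
A minimal exponential family with sufficient statistic $T$ satisfies (M1)--(M3) when $\Lambda$ lies in the interior of the natural parameter space. Here $G\le C(1+|T|)$. Smooth regular reparametrizations are also allowed. This covers Bernoulli, Poisson and gamma data, and normal data with unknown mean and variance.
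\end{Example}

\begin{Example}\textbf{Zero-inflated Poisson, probit and Tobit models.}
The zero-inflated Poisson model is a reparametrized exponential family with $d=2$, and any compact rectangle in $(0,1)\times(0,\infty)$ can serve as $\Lambda$. For the probit and Tobit models, let $X_{kt}$ consist of the response and a covariate vector. The assumptions hold if the covariates are i.i.d.\ and bounded, with a non-singular second moment matrix. In that case $G$ is bounded by a polynomial in the response.
\end{Example}

\subsection{Connections to results for mean shifts}

For $P_\lambda=\mathcal N(\lambda,1)$ we have $D_n=\Delta$. If also $\Delta=o(m/n)$, the limit in Theorem \ref{thm:limit}(b) is the one that Wang and Shao (2023) found for their U-statistic estimator. Thus the term $m/(n\Delta^2)$ is known for mean shifts, and so is the role of $\sqrt m/n$ as a detection boundary (Enikeeva and Harchaoui, 2019; Liu et al., 2021). The criteria that attain these rates are explicit quadratic forms. Our contribution is the theory for the profile likelihood of a general family. This criterion has no closed form, and it has a bias that is absent from the Gaussian location model.

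\section{Sharpness of the signal-to-noise condition}

Let $\Theta(\Delta)$ be the set of all $(t_0,\theta,\eta)$ allowed above with total squared change $\Delta$. The first result holds for each family satisfying (M1)--(M3).

\begin{theorem}\label{thm:lower} \textbf{Minimax lower bound.}
There are $c_0,C>0$ such that, for $0<\Delta\le c_0m$ and all integers $1\le h\le(1-2c_1)n-1$,
\[
\inf_{\tilde t}\sup_{\Theta(\Delta)}P\big(|\tilde t-t_0|\ge h/2\big)\ge\tfrac14\exp(-Ch/r_n),
\]
where the infimum is over all estimators.
\end{theorem}

In this range of $\Delta$, the rate $r_n$ therefore cannot be improved. Exact recovery uniformly over $\Theta(\Delta)$ requires $r_n\to0$, and uniformly consistent estimation of $\tau_n$ requires $n\Delta/\sqrt m\to\infty$. If $m=O(n^2)$, the last condition is the same as (SNR$^*$), so the MLE succeeds whenever any estimator does. For wider panels it need not.

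\begin{theorem}\label{thm:fail} \textbf{A threshold for the MLE.}
Let $P_\lambda$ be the exponential law with mean $\lambda\in[1/2,2]$. Let $n$ be even, $\tau_n=1/2$, $m/n^2\to\infty$, $\theta_k=1$ and $\eta_k=1+\kappa/n$ for a fixed $\kappa>0$. Then $n\Delta/\sqrt m\to\infty$ and $n^2\Delta/m=\kappa^2$. Put $\kappa_*^2=2(1-2c^*)/(3c^*)$.

If $\kappa>\kappa_*$, then $\hat\tau_n\to1/2$ in probability. If $\kappa<\kappa_*$, then $\min(\hat\tau_n,1-\hat\tau_n)\to c^*$ in probability.
\end{theorem}

This failure can be avoided by splitting the sample, in the spirit of the estimated projections of Wang and Samworth (2018). Let $N=\lfloor c^*n/2\rfloor$. Let $\hat a_k$ and $\hat b_k$ be the maximum likelihood estimates from the first $N$ and the last $N$ observations of panel $k$. Put
\[
Y_t=\sum_k\{\ell(\hat a_k,X_{kt})-\ell(\hat b_k,X_{kt})\},\qquad
\check t=\argmax_{s\in\mathcal T_n}\sum_{t=N+1}^s(Y_t-\bar Y),
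\]
where $\bar Y$ is the average of $Y_t$ over $t\in(N,2N]\cup(n-2N,n-N]$. The two training samples are given equal sizes so that their biases nearly cancel.

\begin{theorem}\label{thm:split} \textbf{The minimax rate for any number of panels.}
If $n\Delta/\sqrt m\to\infty$, then $\check t-t_0=O_P(r_n)$.
\end{theorem}

In the setting of Theorem \ref{thm:fail} with $\kappa<\kappa_*$ and $m/n^3\to\infty$, we have $r_n\to0$. There $\check t$ finds the exact date, while the MLE moves to the edge of the search range.

\section{Adaptive inference for the change point}

We use the resampling scheme of BBM with one added term. Write $\hat\theta_k=\hat\theta_k(\hat t)$, $\hat\eta_k=\hat\eta_k(\hat t)$ and $\hat v=dm/\{n\hat\tau_n(1-\hat\tau_n)\}$. Given the data, draw independent $\tilde X_{kt}$ from $P_{\hat\theta_k}$ for $t\le\hat t$ and from $P_{\hat\eta_k}$ for $t>\hat t$. Define
\begin{equation}\label{eq:boot}
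\tilde h=\argmax_{h:\ \hat t+h\in\mathcal T_n}\bigg\{\sum_k\Big[\sum_{t\le\hat t+h}\ell(\hat\theta_k,\tilde X_{kt})+\sum_{t>\hat t+h}\ell(\hat\eta_k,\tilde X_{kt})\Big]+\frac{\hat v}{2}|h|\bigg\}.
\end{equation}
Estimation noise makes the fitted break larger than the true one. This supplies exactly the extra variance in \eqref{eq:xi}, but it also steepens the drift by $\hat v/2$. The last term of \eqref{eq:boot} removes that excess. Let $P^*$ denote probability given the data, and let $\hat q_p$ be the $p$-quantile of $\tilde h$ under $P^*$.

\begin{theorem}\label{thm:boot} \textbf{Adaptive confidence intervals.} Suppose (SNR$^*$) and (U) hold. Then
\[
\sup_x\big|P^*(\tilde h\le x)-P(\hat t-t_0\le x)\big|\stackrel{P}{\to}0 .
\]
The interval $[\hat t-\hat q_{1-\alpha/2},\ \hat t-\hat q_{\alpha/2}]$ has asymptotic coverage at least $1-\alpha$, and exactly $1-\alpha$ if $\rho_n\to\infty$.
\end{theorem}

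\begin{remark}\label{rem:uncorrected}
The added term is needed once (SNR1) fails. If $\rho_n\to\infty$ and $v_n/D_n\to\gamma\in(0,\infty)$, the interval computed without it is asymptotically too short by the factor $(1+\gamma)^2$. This is shown at the end of Section 5.
\end{remark}

\section{Proofs}

\subsection{Notation and tools}

Constants $c,C>0$ depend only on the family, $\Lambda$, $\Lambda_0$, $c^*$ and $c_1$. Except in the proof of Theorem \ref{thm:lower}, $n$ is large. We write $\zeta=O_*(a)$ if $\|\zeta\|_q\le C_qa$ for every $q\ge1$. By H\"older's inequality such bounds can be multiplied. Put
\[
\omega_k=\delta_k+n^{-1/2},\qquad\sigma^2=\Delta+m/n .
\]
Then $\sum_k\omega_k^2\le2\sigma^2$ and $\sigma=\Delta\sqrt{r_n}$. The two halves of (SNR$^*$) give, respectively,
\begin{equation}\label{eq:small}
\frac{\sqrt m}{n}\le\frac{\sigma}{\sqrt n}=o(\Delta),\qquad
\sum_k\Big(\frac{\delta_k}{n}+\frac1{n^2}\Big)\le\frac{\sqrt{m\Delta}}{n}+\frac m{n^2}=o(\Delta).
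\end{equation}

We use three standard facts.

\smallskip\noindent(F1) For independent centered $\zeta_i$ and $q\ge2$, $\|\sum\zeta_i\|_q\le C_q(\sum\|\zeta_i\|_q^2)^{1/2}$ (Marcinkiewicz--Zygmund).

\smallskip\noindent(F2) If $\|T(s)-T(s')\|_4\le a(|s-s'|/H)^{1/2}$ on an integer interval of length $H$, then $\|\max_{s,s'}|T(s)-T(s')|\|_4\le Ca$. This follows by dyadic chaining, since the largest increment at level $i$ has $L^4$ norm at most $Ca2^{-i/4}$.

\smallskip\noindent(F3) Suppose processes converge weakly, uniformly on compact sets, to a process with continuous paths and an almost surely unique maximizer. If their maximizers are tight, then these converge in law to that maximizer (van der Vaart and Wellner, 1996, Theorem 3.2.2).

\smallskip
Taking $\nu$ to be one of the $P_\lambda$ changes no estimator, so we may assume $|\ell|\le CG$. The set $\lambda+(\Lambda-\lambda)/G(x)$ lies in $\Lambda$ and has volume $cG(x)^{-d}$, and $p_{\lambda'}(x)\ge cp_\lambda(x)$ for $\lambda'$ in it. Hence $\sup_\lambda p_\lambda\le CG^d\int_\Lambda p_{\lambda'}\,d\lambda'$, and
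\begin{equation}\label{eq:dom}
\int G^q\sup_\lambda p_\lambda\,d\nu<\infty\quad\text{for all }q.
\end{equation}
This justifies all differentiations under the integral sign below. In particular, $\mu(a,\lambda)=E_a\ell(\lambda,X)$ has bounded continuous mixed derivatives up to order four in each variable. The function $K(a,\lambda)=\mu(a,a)-\mu(a,\lambda)$ vanishes with its gradient on the diagonal, and $K(a,\lambda)=\frac12(a-\lambda)'I(a)(a-\lambda)+O(|a-\lambda|^3)$. By compactness, (M1) and (M3), for $a\in\Lambda_0$ and $\lambda\in\Lambda$,
\begin{equation}\label{eq:KL}
c|a-\lambda|^2\le K(a,\lambda)\le C|a-\lambda|^2,\qquad|\nabla K(a,\lambda)|\le C|a-\lambda| .
\end{equation}
The upper bounds hold for all $a\in\Lambda$.

\subsection{Expansions for a single panel}

We drop the index $k$. For a set $A$ of times, put
\[
S_A(\lambda)=\sum_{t\in A}\ell(\lambda,X_t),\quad S_A^\circ=S_A-ES_A,\quad M(A)=\max_\Lambda S_A,\quad\mu_A=ES_A/|A| .
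\]
Let $\hat\lambda_A$ maximize $S_A$ and let $\lambda_A$ maximize $\mu_A$. For $q>d$, the Sobolev inequality gives $\sup_\Lambda|f|^q\le C_q\int_\Lambda(|f|^q+|\nabla f|^q)$. Together with (F1), this yields
\begin{equation}\label{eq:emp}
\sup_\Lambda|\nabla^jS_A^\circ|=O_*(|A|^{1/2}),\qquad0\le j\le3 .
\end{equation}
If $|B|=h\le n$, then $|\nabla ES_B(\lambda)|\le Ch(|\lambda-\theta|+\delta)$. So for any random $R=O_*(\omega)$,
\begin{equation}\label{eq:grad}
\sup_{|\lambda-\theta|\le R}|\nabla S_B(\lambda)|=O_*(\sqrt h+h\delta).
\end{equation}

Let $w$ be the fraction of $A$ that lies after $t_0$, and let $g=\mu(\theta,\cdot)-\mu(\eta,\cdot)$. The function $g$ and its first four derivatives are $O(\delta)$, and $\mu_A=\mu(\theta,\cdot)-wg$. From $\mu_A(\lambda_A)\ge\mu_A(\theta)$ we get $K(\theta,\lambda_A)\le Cw\delta|\lambda_A-\theta|$. By \eqref{eq:KL} and symmetry,
\begin{equation}\label{eq:pseudo}
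|\lambda_A-\theta|\le Cw\delta,\qquad|\lambda_A-\eta|\le C(1-w)\delta .
\end{equation}

Call $A$ \emph{regular} if
\[
|A|\ge c^*n/3\quad\text{and}\quad\delta\min\{|A\cap(0,t_0]|,\ |A\cap(t_0,n]|\}\le\epsilon_0n ,
\]
where $\epsilon_0$ is a small constant. Then, for $a=\theta$ or $a=\eta$, the function $\mu_A$ is within $C\epsilon_0$ of $\mu(a,\cdot)$ in $C^2$ norm, and $|\lambda_A-a|\le C\epsilon_0$. If $\epsilon_0$ is small enough, there is therefore a ball in $\Lambda$, of fixed radius and with center $\lambda_A$, on which $-\nabla^2\mu_A\succeq c$ and outside which $\mu_A\le\mu_A(\lambda_A)-c$.

Let $\Omega_A$ be the event that $\sup|\nabla^jS_A^\circ|\le n^{3/4}$ for $j=0,2$. By \eqref{eq:emp}, the indicator of its complement is $O_*(n^{-10})$, so this complement can be ignored in the expansions below. For regular $A$, on $\Omega_A$, we have $|\hat\lambda_A-\lambda_A|\le Cn^{-1/8}$, $\nabla S_A(\hat\lambda_A)=0$, and $-\nabla^2S_A\succeq cn$ on the ball. Outside the ball, $S_A\le M(A)-cn$. Since $\Lambda$ is bounded, it follows that on $\Omega_A$
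\begin{equation}\label{eq:growth}
S_A(\lambda)\le M(A)-cn|\lambda-\hat\lambda_A|^2\qquad\text{for all }\lambda\in\Lambda .
\end{equation}

\begin{lemma}\label{lem:mle}
Let $A$ be regular, $N=|A|$ and $e=\hat\lambda_A-\lambda_A$.

\noindent(i) $e=O_*(n^{-1/2})$, $Ee=O(n^{-1})$, $Eee'=I(\theta)^{-1}/N+O(\delta/n+n^{-2})$ and $Ee^{\otimes3}=O(n^{-2})$.

\noindent(ii) If $A'\supset A$ is regular and $|A'\setminus A|=h$, then
$\hat\lambda_{A'}-\hat\lambda_A=O_*\big((\sqrt h+h\delta)/n\big)=O_*\big(\omega\sqrt{h/n}\big)$.
\end{lemma}

\begin{proof}
(i) By \eqref{eq:growth}, $cn|e|^2\le S_A(\hat\lambda_A)-S_A(\lambda_A)\le|e|\sup|\nabla S_A^\circ|$. Thus $e=O_*(n^{-1/2})$. With all derivatives evaluated at $\lambda_A$, put
\[
J=-\nabla^2\mu_A,\quad T=\nabla^3\mu_A,\quad U=\nabla S_A^\circ/N,\quad V=\nabla^2S_A^\circ/N .
\]
The likelihood equation and \eqref{eq:emp} give $0=U-Je+Ve+\frac12T[e,e]+O_*(n^{-3/2})$. Hence
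\begin{equation}\label{eq:expand}
e=e_1+e_2+O_*(n^{-3/2}),\qquad e_1=J^{-1}U,\quad e_2=J^{-1}\big(Ve_1+\tfrac12T[e_1,e_1]\big).
\end{equation}
The entries of $U$ and $V$ are averages of $N$ independent centered variables. A product of two of them has mean $O(n^{-1})$, and a product of three has mean $O(n^{-2})$. This gives the bounds on $Ee$ and $Ee^{\otimes3}$, and also $Eee'=Ee_1e_1'+O(n^{-2})$. By \eqref{eq:pseudo}, both $J$ and $N\,EUU'$ equal $I(\theta)+O(\delta)$, which proves (i).

(ii) Let $B=A'\setminus A$. By \eqref{eq:growth} and the optimality of $\hat\lambda_{A'}$,
\[
cn|\hat\lambda_{A'}-\hat\lambda_A|^2\le S_B(\hat\lambda_{A'})-S_B(\hat\lambda_A).
\]
Both estimates are within $O_*(\omega)$ of $\theta$. Apply the mean value theorem and \eqref{eq:grad}.
\end{proof}

The next lemma contains the cancellation mentioned in the introduction.

\begin{lemma}\label{lem:add}
Let $A$ be regular and $t\notin A$, and let $a\in\{\theta,\eta\}$ be the parameter of $X_t$. Then
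\[
E\{M(A\cup\{t\})-M(A)\}=\mu(a,\lambda_A)+O(\delta/n+n^{-2}).
\]
\end{lemma}

\begin{proof}
Keep the notation of the previous proof. Put $f=\ell(\cdot,X_t)$, $G_t=G(X_t)$, $z=\nabla f(\hat\lambda_A)$ and $\hat J=-\nabla^2S_A(\hat\lambda_A)/N$. Since $|M(A\cup\{t\})-M(A)|\le CG_t$, we may work on $\Omega_A\cap\{G_t\le\sqrt n\}$.

By \eqref{eq:growth}, every maximizer of $S_A+f$ lies within $CG_t/n$ of $\hat\lambda_A$. The same is true of $\hat\lambda_A+\hat J^{-1}z/N$, which belongs to $\Lambda$. Uniformly for $|u|\le CG_t/n$,
\[
(S_A+f)(\hat\lambda_A+u)=M(A)+f(\hat\lambda_A)+z'u-\tfrac N2u'\hat Ju+O_*(n^{-2}),
\]
because the remainder is at most $CG_t|u|^2+C|u|^3\sum_{j\in A}G(X_j)$. Maximizing over $u$ gives
\begin{equation}\label{eq:add}
M(A\cup\{t\})-M(A)=f(\hat\lambda_A)+\frac{z'\hat J^{-1}z}{2N}+O_*(n^{-2}).
\end{equation}

At $\lambda_A$, the function $\mu(a,\cdot)$ has gradient $O(\delta)$ and Hessian $-I(\theta)+O(\delta)$. By independence, Taylor's formula with a fourth order remainder, and Lemma \ref{lem:mle}(i),
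\[
Ef(\hat\lambda_A)=E\mu(a,\lambda_A+e)=\mu(a,\lambda_A)-\frac d{2N}+O(\delta/n+n^{-2}).
\]
Next, with $z_0=\nabla f(\lambda_A)$, we have $z=z_0+\nabla^2f(\lambda_A)e+O_*(n^{-1})$ and $\hat J=J-V-T[e]+O_*(n^{-1})$. So $z'\hat J^{-1}z$ equals $z_0'J^{-1}z_0$, plus terms linear in $e$ or $V$ with $O_*(1)$ coefficients depending only on $X_t$, plus $O_*(n^{-1})$. The linear terms have mean $O(n^{-1})$ by independence, and $Ez_0'J^{-1}z_0=d+O(\delta)$. The second term on the right of \eqref{eq:add} therefore has mean $d/(2N)+O(\delta/n+n^{-2})$. The two terms $d/(2N)$ cancel.
\end{proof}

\begin{lemma}\label{lem:plug}
Let $\phi$ have derivatives up to order four bounded by $C$ on $\Lambda^2$. Suppose that $\nabla\phi(\theta,\theta)=0$ and $\nabla^2\phi(\theta,\theta)=\left(\begin{smallmatrix}I(\theta)&-I(\theta)\\-I(\theta)&I(\theta)\end{smallmatrix}\right)+O(\delta)$. If $A,A'$ are disjoint and regular, then $\phi(\hat\lambda_A,\hat\lambda_{A'})-\phi(\lambda_A,\lambda_{A'})$ is $O_*(\omega/\sqrt n)$ and has mean
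\[
\frac d2\Big(\frac1{|A|}+\frac1{|A'|}\Big)+O(\delta/n+n^{-2}).
\]
This applies to $\phi(a,b)=K(a,b)$, to $K(b,a)$, and to $\frac12\Var_\lambda\{\ell(a,X)-\ell(b,X)\}$ with $\lambda\in\{\theta,\eta\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:pseudo}, the gradient of $\phi$ at $(\lambda_A,\lambda_{A'})$ is $O(\delta)$, and its Hessian there has the stated form. Expand to third order around this point. The two estimation errors are independent, so Lemma \ref{lem:mle}(i) shows that the mixed second moments, all third moments and the remainder contribute $O(n^{-2})$. The linear term contributes $O(\delta/n)$, and the two diagonal blocks give the main term. The $O_*$ bound follows from the mean value theorem.
\end{proof}

\subsection{Drift and fluctuations of the profile likelihood}

Call $s\in\mathcal T_n$ \emph{good} for panel $k$ if $\delta_k|s-t_0|\le\epsilon_0n$. In that case $(0,s]$ and $(s,n]$ are regular.

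\begin{lemma}\label{lem:drift}
Let $s$ be good for panel $k$ and $h=|s-t_0|$. Put $K_k=K(\eta_k,\theta_k)$ if $s>t_0$, and $K_k=K(\theta_k,\eta_k)$ otherwise. Then
\begin{align}
E\{L_k(s)-L_k(t_0)\}&\le-h(c\delta_k^2-Cn^{-2}),\label{eq:drift1}\\
E\{L_k(s)-L_k(t_0)\}&=-h\big\{K_k+O(\delta_k^2h/n+\delta_k/n+n^{-2})\big\}.\label{eq:drift2}
\end{align}
\end{lemma}

\begin{proof}
By time reversal, assume $s>t_0$. For $t_0<t\le s$, apply Lemma \ref{lem:add} to $A=(0,t-1]$ and to $(t,n]$, and subtract. This gives
\[
E\{L_k(t)-L_k(t-1)\}=-K(\eta,\lambda_A)+O(\delta/n+n^{-2}).
\]
By \eqref{eq:pseudo}, $|\lambda_A-\theta|\le C\delta h/n$. Now \eqref{eq:KL} and summation over $t$ give \eqref{eq:drift2}.

For \eqref{eq:drift1}, use the first order condition $(1-w)\nabla_\lambda K(\theta,\lambda_A)=-w\nabla_\lambda K(\eta,\lambda_A)$. We have $1-w\ge c_1$ and $|\lambda_A-\theta|\le C\epsilon_0$. For small $\epsilon_0$, the left side thus has norm at least $c|\lambda_A-\theta|$. Hence $|\lambda_A-\theta|\le C|\lambda_A-\eta|$, so $\delta\le C|\lambda_A-\eta|$ and $K(\eta,\lambda_A)\ge c\delta^2$. The term $\delta/n$ is absorbed by Young's inequality.
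\end{proof}

\begin{lemma}\label{lem:fluct}
Let $s_0<s_1$ belong to $\mathcal T_n$, and let $H=s_1-s_0$. Let $\mathcal S$ be a set of panels for which every $s\in[s_0,s_1]$ is good. Let $\mathcal F$ be generated by the data at times outside $(s_0,s_1]$. Put $Z(s)=\sum_{k\in\mathcal S}\{L_k(s)-EL_k(s)\}$ and, for $s_0<t\le s_1$,
\[
Y_t=\sum_{k\in\mathcal S}\big\{\ell(\hat\theta_k(s_0),X_{kt})-\ell(\hat\eta_k(s_1),X_{kt})\big\},\qquad Y_t^\circ=Y_t-E(Y_t\mid\mathcal F).
\]
Then, with maxima taken over $s_0\le s\le s_1$,
\begin{align}
\Big\|\max_s\Big|Z(s)-Z(s_0)-\sum_{t=s_0+1}^sY_t^\circ\Big|\Big\|_2&\le C\Big(\frac{H\sigma}{\sqrt n}+\frac{H^2\Delta}n\Big),\label{eq:lin}\\
\big\|\max_s|Z(s)-Z(s_0)|\big\|_2&\le C\Big(\sigma\sqrt H+\frac{H^2\Delta}n\Big).\label{eq:max}
\end{align}
\end{lemma}

\begin{proof}
Fix a panel in $\mathcal S$, and let $s_0\le s'<s\le s_1$, $B=(s',s]$ and $h=s-s'$. Using the maximizers for one split as candidates for the other gives
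\[
S_B(\hat\theta(s'))-S_B(\hat\eta(s'))\le L_k(s)-L_k(s')\le S_B(\hat\theta(s))-S_B(\hat\eta(s)).
\]
By Lemma \ref{lem:mle}(ii), each estimate here is within $O_*((\sqrt H+H\delta_k)/n)$ of $\hat\theta(s_0)$ or $\hat\eta(s_1)$, respectively. Define
\[
R_k(s)=L_k(s)-L_k(s_0)-S_{(s_0,s]}(\hat\theta(s_0))+S_{(s_0,s]}(\hat\eta(s_1)).
\]
By \eqref{eq:grad},
\[
\|R_k(s)-R_k(s')\|_4\le\frac Cn(\sqrt h+h\delta_k)(\sqrt H+H\delta_k)\le C\sqrt{\frac hH}\,\frac{H+H^2\delta_k^2}n .
\]
The panels are independent. So (F1), (F2) and $(\sum\delta_k^4)^{1/2}\le\Delta$ give
\[
\Big\|\max_s\Big|\sum_{k\in\mathcal S}\{R_k(s)-ER_k(s)\}\Big|\Big\|_4\le C\,\frac{H\sqrt m+H^2\Delta}n .
\]

Let $a_k$ be the parameter of $X_{kt}$. Then $E(Y_t\mid\mathcal F)=\sum_k\{K(a_k,\hat\eta_k(s_1))-K(a_k,\hat\theta_k(s_0))\}$. By \eqref{eq:KL} and Lemma \ref{lem:mle}(i), the $k$th summand is a constant plus $O_*(\omega_k/\sqrt n)$. Hence $\|E(Y_t\mid\mathcal F)-EY_t\|_2\le C\sigma/\sqrt n$. Summing over $t$ proves \eqref{eq:lin}.

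Given $\mathcal F$, the $Y_t^\circ$ are independent and centered. Also $E(Y_t^\circ)^2\le C\sum_kE|\hat\theta_k(s_0)-\hat\eta_k(s_1)|^2\le C\sigma^2$. Doob's inequality now gives \eqref{eq:max}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\noindent\textbf{Consistency.} Let $\mathcal S=\{k:\delta_k\le\epsilon_0\}$. Every split is good for these panels. For fixed $j$, cover $\mathcal T_n$ by at most $j$ consecutive windows of length at most $2n/j$. By \eqref{eq:max},
\[
\big\|\max_{s\in\mathcal T_n}|Z(s)-Z(t_0)|\big\|_2\le Cn\Delta\big(\sqrt{jr_n/n}+1/j\big).
\]
Let $n\to\infty$ and then $j\to\infty$. Using only $r_n=o(n)$, we obtain
\begin{equation}\label{eq:global}
\max_{s\in\mathcal T_n}|Z(s)-Z(t_0)|=o_P(n\Delta).
\end{equation}

At most $\Delta/\epsilon_0^2$ panels lie outside $\mathcal S$. For such a panel put $\bar L_k(s)=\max ES_{(0,s]}+\max ES_{(s,n]}$. By \eqref{eq:emp} and a sum of fourth moments over $s$, $\|\max_s|L_k(s)-\bar L_k(s)|\|_4\le Cn^{3/4}$. These errors add up to $O_P(\Delta n^{3/4})$. For $s=t_0+h>t_0$, \eqref{eq:KL} gives
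\[
\bar L_k(s)-\bar L_k(t_0)=-\min_\lambda\{t_0K(\theta_k,\lambda)+hK(\eta_k,\lambda)\}\le-c\frac{t_0h}{t_0+h}\delta_k^2\le-c\,c_1h\delta_k^2 .
\]
The case $s<t_0$ is symmetric. Combine this with \eqref{eq:drift1} and \eqref{eq:global}. If $C_0$ is large, then uniformly on $\mathcal T_n$,
\[
L(s)-L(t_0)\le-c\Delta|s-t_0|+o_P(n\Delta).
\]
Thus $\hat t-t_0=o_P(n)$.

\smallskip\noindent\textbf{Rate.} Take $\epsilon>0$ so small that all splits within $2\epsilon n$ of $t_0$ lie in $\mathcal T_n$ and are good for every panel. Now let $\mathcal S$ contain all panels. Let $H\le2\epsilon n$ be a positive integer. If $H/2<|\hat t-t_0|\le H$, then \eqref{eq:drift1} forces $Z(\hat t)-Z(t_0)\ge cH\Delta$. By \eqref{eq:max} and Markov's inequality, this has probability at most $C(r_n/H+H^2/n^2)$. Summing over $H\in\{1,2,4,\dots\}$ with $xr_n<H\le2\epsilon n$ gives
\[
P(xr_n<|\hat t-t_0|\le\epsilon n)\le C(1/x+\epsilon^2).
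\]
Use consistency and let $\epsilon\downarrow0$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}

Part (a) follows from Theorem \ref{thm:rate}. For the other parts, let $\mathcal W_2$ be the quadratic Wasserstein distance. For arrays $a,b,\lambda\in\Lambda^m$, let $Q(a,b;\lambda)$ be the law, after centering, of $\sum_k\{\ell(a_k,X_k)-\ell(b_k,X_k)\}$, where the $X_k\sim P_{\lambda_k}$ are independent. We claim that
\begin{equation}\label{eq:wass}
\mathcal W_2^2\big(Q(a,b;\lambda),Q(\tilde a,\tilde b;\tilde\lambda)\big)\le C\sum_k\big(|a_k-\tilde a_k|^2+|b_k-\tilde b_k|^2+|a_k-b_k|^2|\lambda_k-\tilde\lambda_k|\big).
\end{equation}
To see this, couple $X_k\sim P_{\lambda_k}$ and $\tilde X_k\sim P_{\tilde\lambda_k}$ maximally, independently over $k$. For $f=\ell(a_k,\cdot)-\ell(b_k,\cdot)$, \eqref{eq:dom} gives
\[
E\{f(X_k)-f(\tilde X_k)\}^2\le2\int f^2|p_{\lambda_k}-p_{\tilde\lambda_k}|\,d\nu\le C|a_k-b_k|^2|\lambda_k-\tilde\lambda_k| .
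\]
Then change $a_k$ and $b_k$, using $|\nabla\ell|\le G$. The variances of the differences add over $k$, which proves \eqref{eq:wass}.

\begin{lemma}\label{lem:step}
Suppose (SNR$^*$) holds, $s_0\le t_0\le s_1$ and $s_1-s_0=o(n)$. For $\lambda=\theta$ and for $\lambda=\eta$,
\[
\mathcal W_2\big(Q(\hat\theta(s_0),\hat\eta(s_1);\lambda),\ Q(\theta,\eta;\lambda)*\mathcal N(0,v_n)\big)=o_P(\sigma).
\]
\end{lemma}

\begin{proof}
Let $\mathcal L=\{k:\delta_k^2>\sigma/\sqrt n\}$. Then $|\mathcal L|/n\le\sigma/\sqrt n=o(\sigma^2)$. By \eqref{eq:wass} and Lemma \ref{lem:mle}(i), replacing the estimates by the true values for $k\in\mathcal L$ costs $o_P(\sigma)$. It remains to compare the sums over $k\notin\mathcal L$.

For these panels $\omega_k^2\le4\sigma/\sqrt n$, so $\sum_{k\notin\mathcal L}\omega_k^4=o(\sigma^4)$. Whether the parameters are estimated or true, the fourth moments of the summands therefore add up to $o_P(\sigma^4)$, and their variances to $O_P(\sigma^2)$. By Lyapunov's theorem, each centered sum is within $o_P(\sigma)$ in $\mathcal W_2$ of the normal law with the same variance. Here we argue along subsequences, and use that weak convergence with convergence of second moments implies convergence in $\mathcal W_2$.

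Let $\hat V$ and $V$ be the two variances. By Lemma \ref{lem:plug}, \eqref{eq:small} and independence over $k$,
\[
\hat V=V+d(m-|\mathcal L|)\Big(\frac1{s_0}+\frac1{n-s_1}\Big)+o(\Delta)+O_P\Big(\frac\sigma{\sqrt n}\Big)=V+v_n+o_P(\sigma^2).
\]
Since $\mathcal W_2^2(\mathcal N(0,x),\mathcal N(0,y))\le|x-y|$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:walk}
Suppose $r_n=o(n)$. Let $\tilde W_n$ be two-sided walks whose steps have means $-K_n^\pm+o(\Delta)$ and, after centering, are within $o(\sigma)$ in $\mathcal W_2$ of $\xi_n^\pm-E\xi_n^\pm$.

\noindent(i) In regime (b), $\tilde W_n(\lfloor\rho_nu\rfloor)/(\rho_nD_n)$ converges weakly, uniformly on compact sets, to the process in Theorem \ref{thm:limit}(b). In regime (c), $\tilde W_n/D_n$ converges to $W$ on finite sets.

\noindent(ii) Let $\tilde h_n$ maximize $\tilde W_n$ over an integer interval containing $[-cn,cn]\cap\mathbb Z$. Then (a)--(c) of Theorem \ref{thm:limit} hold with $\tilde h_n$ in place of $\hat t-t_0$.
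\end{lemma}

\begin{proof}
Couple the steps optimally with those of the walk $W_n$ with steps $\xi_n^\pm$. By Kolmogorov's inequality, for fixed $x$,
\[
\max_{|h|\le x\rho_n}|\tilde W_n(h)-W_n(h)|=o_P(\sigma\sqrt{r_n}+\Delta r_n)=o_P(\rho_nD_n).
\]
This proves (i) in regime (c).

The variable $\xi_n^\pm$ has mean $-K_n^\pm$, and by (F1) its fourth central moment is $O(\sigma^4)$. Its variance is $D_n+v_n+O(\sum\delta_k^3)$, and $\sum\delta_k^3\le\Delta^{3/2}\le\sigma^2/\sqrt{r_n}$. In regime (b) the variance is therefore asymptotic to $D_n+v_n=\rho_nD_n^2$. Donsker's theorem for triangular arrays gives (i).

For (ii), Kolmogorov's inequality gives
\begin{equation}\label{eq:peel}
P\big(\tilde W_n(h)\ge0\text{ for some }H/2<|h|\le H\big)\le\frac{CH\sigma^2}{(H\Delta)^2}=\frac{Cr_n}H .
\end{equation}
Summing over dyadic $H$ shows that $\tilde h_n=O_P(r_n)$. This settles regime (a), and (F3) settles the others. In regime (b), $\pi^\pm>0$, and the limiting maximizer is unique and has a density (Stryhn, 1996).
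\end{proof}

Now consider regime (b) or (c). Fix $x>0$, and put $H=\lceil x\rho_n\rceil$, $s_0=t_0-H$ and $s_1=t_0+H$. Since $H=o(n)$, all splits in this window are good for all panels. By \eqref{eq:drift2}, \eqref{eq:lin} and \eqref{eq:small}, uniformly for $0\le h\le H$,
\begin{align*}
L(t_0+h)-L(t_0)&=\sum_{t=t_0+1}^{t_0+h}(Y_t^\circ-K_n^+)+o_P(\rho_nD_n),\\
L(t_0-h)-L(t_0)&=\sum_{t=t_0-h+1}^{t_0}(-Y_t^\circ-K_n^-)+o_P(\rho_nD_n).
\end{align*}
Given $\mathcal F$, these sums form a two-sided walk. By Lemma \ref{lem:step}, it satisfies the hypotheses of Lemma \ref{lem:walk} in probability, and hence almost surely along subsequences. So the rescaled criterion converges as in Lemma \ref{lem:walk}(i). Theorem \ref{thm:rate} gives tightness of $(\hat t-t_0)/\rho_n$, and (F3) gives (b) and (c). Finally, $|K_n^+-K_n^-|\le C\Delta\max_k\delta_k$, which proves the last claim in (b). \qed

\subsection{Proof of Theorem \ref{thm:lower}}

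We compare two dates under a random sign prior, and measure how much the other observations reveal about the signs. Reale et al.\ (2026) use a similar conditioning for sparse Gaussian panels.

Fix $\lambda_0\in\operatorname{int}\Lambda_0$ and a unit vector $e_0$. Put $a=\sqrt{\Delta/m}$ and $\lambda_\pm=\lambda_0\pm ae_0$. These points lie in $\Lambda_0$ if $c_0$ is small. Take $\theta_k=\lambda_0$, and let the $\eta_k$ be independent and uniform on $\{\lambda_+,\lambda_-\}$. Let $\Pi_s$ be the resulting law of one panel when the break is at $s$. With $s=\lceil c_1n\rceil$, both $s$ and $s+h$ are admissible dates. The Bretagnolle--Huber inequality, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any event $E$ (Tsybakov, 2009, Chapter 2), bounds the minimax probability below by $\frac14\exp\{-m\,\mathrm{KL}(\Pi_{s+h}\|\Pi_s)\}$.

Apply the chain rule for the divergence backwards in time. Only the times $s<t\le s+h$ contribute. Write $p_0,p_\pm$ for the three densities and $u_\pm=\log(p_\pm/p_0)$. Given the later observations, $X_t$ has density $p_0$ under $\Pi_{s+h}$. Under $\Pi_s$ it has density
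\[
\bar p=\frac{1+w_t}2p_++\frac{1-w_t}2p_-,\qquad w_t=\tanh\Big\{\frac12\sum_{j>t}(u_+-u_-)(X_j)\Big\}.
\]
Let $u=\log(\bar p/p_0)$. By Jensen's inequality and Hoeffding's lemma,
\[
0\le u-\frac{1+w_t}2u_+-\frac{1-w_t}2u_-\le\frac{(u_+-u_-)^2}8\le\frac{a^2G^2}2 .
\]
A Taylor expansion of $u_\pm$ then gives $|u|\le|w_t|aG+a^2G^2$. By \eqref{eq:dom},
\[
\mathrm{KL}(p_0\|\bar p)=\int(e^u-1-u)p_0\,d\nu\le\frac12\int u^2\max(p_0,\bar p)\,d\nu\le C(w_t^2a^2+a^4).
\]
Under $\Pi_{s+h}$ and given the sign, the variables $(u_+-u_-)(X_j)$ are independent, with means and variances $O(a^2)$. Since $|\tanh y|\le\min(1,|y|)$, we get $Ew_t^2\le C\min(1,na^2)$. Therefore
\[
m\,\mathrm{KL}(\Pi_{s+h}\|\Pi_s)\le Ch\min(\Delta,n\Delta^2/m)\le2Ch/r_n ,
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

In this proof constants may depend on $\kappa$. We have $\ell(\lambda,x)=-\log\lambda-x/\lambda$ and $\delta=\kappa/n$. Let $A$ be $(0,s]$ or $(s,n]$, with size $N$ and post-change fraction $w$. Write its sample mean as $(1+w\delta)(1+U)$. Then $U=O_*(n^{-1/2})$ and $EU=0$. Up to errors $O(n^{-3})$,
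\[
EU^2=1/N,\qquad EU^3=2/N^2,\qquad EU^4=3/N^2 .
\]
On $\{|U|\le1/4\}$ the sample mean lies in $\Lambda$, and $M(A)=-N-N\log(1+w\delta)-N\log(1+U)$. The complement has negligible probability, as before. Expanding $\log(1+U)$ to fourth order gives
\[
EM(A)=-N-Nw\delta+\frac{Nw^2\delta^2}2+\frac12+\frac1{12N}+O(n^{-3/2}).
\]
Put $x=\min(s/n,1-s/n)$ and sum over the two segments. The sums of $N$ and of $Nw$ do not depend on $s$. The sum of $Nw^2$ is $n/\{4(1-x)\}$, and the sum of $1/N$ is $1/\{nx(1-x)\}$. Since $n\Delta=\kappa^2m/n$, \eqref{eq:global} shows that, uniformly on $\mathcal T_n$,
\[
\frac nm\{L(s)-L(t_0)\}=\frac{1-2x}{24(1-x)}\Big\{\frac{2(1-2x)}x-3\kappa^2\Big\}+o_P(1).
\]
Both factors decrease on $[c^*,1/2]$, and the first is positive for $x<1/2$. If $\kappa>\kappa_*$, the second is negative throughout, so the unique maximum is at $x=1/2$. If $\kappa<\kappa_*$, the second is positive at $c^*$, so the unique maximum is at $x=c^*$. \qed

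\subsection{Proof of Theorem \ref{thm:split}}

Let $\mathcal F$ be generated by the two training samples. Given $\mathcal F$, the $Y_t$ with $N<t\le n-N$ are independent. Call their conditional means $y_1$ before the break and $y_2$ after it. As in Lemma \ref{lem:fluct}, $Y_t^\circ=Y_t-E(Y_t\mid\mathcal F)$ satisfies $E(Y_t^\circ)^2\le C\sigma^2$. Hence
\[
\bar Y=(y_1+y_2)/2+O_P(\sigma/\sqrt n)=(y_1+y_2)/2+o_P(\Delta).
\]

With $g_k=\mu(\theta_k,\cdot)-\mu(\eta_k,\cdot)$, we have
\[
y_1-y_2=\sum_k\{g_k(\hat a_k)-g_k(\hat b_k)\},\qquad D_n=\sum_k\{g_k(\theta_k)-g_k(\eta_k)\}.
\]
The derivatives of $g_k$ are $O(\delta_k)$, so $\Var(y_1-y_2)\le C\Delta/n=o(\Delta^2)$.

To find the mean, let $\psi_k(\lambda)=E_\lambda g_k(\hat\lambda)$. Here $\hat\lambda$ is the MLE from $N$ i.i.d.\ observations with law $P_\lambda$, $\lambda\in\Lambda_0$, and $S$ denotes their log-likelihood. By \eqref{eq:expand}, $\hat\lambda-\lambda=I(\lambda)^{-1}\nabla S(\lambda)/N+O_*(n^{-1})$. Differentiating under the integral sign, and using that the score has mean zero and covariance $NI(\lambda)$, we get
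\[
\nabla\psi_k(\lambda)=E_\lambda\big[\{g_k(\hat\lambda)-g_k(\lambda)\}\nabla S(\lambda)\big]=\nabla g_k(\lambda)+O(\delta_k/\sqrt n).
\]
Integrate along the segment from $\eta_k$ to $\theta_k$ and sum over $k$. This gives $E(y_1-y_2)=D_n+O(\Delta/\sqrt n)$.

Thus $y_1-\bar Y$ and $\bar Y-y_2$ both exceed $D_n/4$ with probability tending to one. On that event, $H/2<|\check t-t_0|\le H$ forces the sum of the $Y_t^\circ$ between $t_0$ and $\check t$ to have modulus at least $HD_n/8$. As in \eqref{eq:peel}, this has probability at most $Cr_n/H$. Summing over dyadic $H$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:boot}}

Given the data, the criterion in \eqref{eq:boot} minus its value at $h=0$ is a two-sided walk. We verify the hypotheses of Lemma \ref{lem:walk} in probability for the steps to the right. The other side is symmetric. Put $H=\lceil\sqrt{nr_n}\rceil$. Then $H=o(n)$, and $P(|\hat t-t_0|\le H)\to1$ by Theorem \ref{thm:rate}. Below, $s$ ranges over $|s-t_0|\le H$.

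\smallskip\noindent\textbf{Mean of a step.} The mean is $-\Gamma(\hat t)$, where
\[
\Gamma(s)=\sum_kK(\hat\eta_k(s),\hat\theta_k(s))-\frac{dm}2\Big(\frac1s+\frac1{n-s}\Big).
\]
By Lemma \ref{lem:plug}, \eqref{eq:pseudo} and \eqref{eq:small}, $E\Gamma(s)=K_n^++O(\Delta H/n)+o(\Delta)$ uniformly in $s$. The same lemma gives $\Var\Gamma(t_0)\le C\sigma^2/n=o(\Delta^2)$.

By \eqref{eq:KL} and Lemma \ref{lem:mle}(ii), the $k$th summand changes by $O_*(\omega_k^2\sqrt{|s-s'|/n})$ between $s'$ and $s$. Also $(\sum\omega_k^4)^{1/2}\le C(\Delta+\sqrt m/n)\le C\Delta$. By (F1) and (F2), the oscillation of $\Gamma-E\Gamma$ over the window is $O_P(\Delta\sqrt{H/n})$. Hence $\Gamma(\hat t)=K_n^++o_P(\Delta)$.

\smallskip\noindent\textbf{Centered law of a step.} This law is $Q(\hat\theta,\hat\eta;\hat\eta)$. Put
\[
\zeta_k=\max_s\big\{|\hat\theta_k(s)-\hat\theta_k(t_0)|+|\hat\eta_k(s)-\hat\eta_k(t_0)|\big\}.
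\]
By Lemma \ref{lem:mle}(ii) and (F2), $\|\zeta_k\|_4\le C\omega_k\sqrt{H/n}$. When $|\hat t-t_0|\le H$, \eqref{eq:wass} bounds the squared distance from $Q(\hat\theta(t_0),\hat\eta(t_0);\eta)$ by
\[
C\sum_k\Big\{\zeta_k^2+|\hat\theta_k(t_0)-\hat\eta_k(t_0)|^2\big(\zeta_k+|\hat\eta_k(t_0)-\eta_k|\big)\Big\}.
\]
This has expectation at most $C\sigma^2\sqrt{H/n}=o(\sigma^2)$. Lemma \ref{lem:step} with $s_0=s_1=t_0$ completes the verification.

\smallskip\noindent\textbf{Conclusion.} Every subsequence has a further subsequence that lies in one of the regimes (a)--(c), and along which the bounds above hold almost surely. Along it, Lemma \ref{lem:walk}(ii) and Theorem \ref{thm:limit} give the same limit for $\tilde h$ under $P^*$ and for $\hat t-t_0$. In regime (b) this limit is continuous. In the other regimes all the laws are supported on $\mathbb Z$. So the distribution functions converge uniformly, which proves the first claim.

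Let $q_{n,p}$ be the $p$-quantile of $\hat t-t_0$, and fix a small $\epsilon>0$. By the first claim, with probability tending to one, $\hat q_{\alpha/2}\le q_{n,\alpha/2+\epsilon}$ and $\hat q_{1-\alpha/2}\ge q_{n,1-\alpha/2-\epsilon}$. The coverage is therefore at least $1-\alpha-2\epsilon-o(1)$. If $\rho_n\to\infty$, the largest atom of $\hat t-t_0$ tends to zero, and the same argument bounds the coverage above by $1-\alpha+2\epsilon+o(1)$. \qed

\medskip\noindent\textbf{Justification of Remark \ref{rem:uncorrected}.} Here $D_n=(1+v_n/D_n)/\rho_n\to0$, so $\pi^\pm=1/2$. Omitting $\hat v|h|/2$ only steepens the drift, so \eqref{eq:peel} still holds. The limit process becomes $B(u)-(1+\gamma)|u|/2$. By Brownian scaling, its maximizer has the law of $(1+\gamma)^{-2}\argmax_u\{B(u)-|u|/2\}$. \qed

\begin{thebibliography}{99}\small
\bibitem{A73} Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281.
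\bibitem{B10} Bai, J. (2010). Common breaks in means and variances for panel data. \emph{J. Econometrics} 157, 78--92.
\bibitem{BBM17} Bhattacharjee, M., Banerjee, M. and Michailidis, G. (2017). Common change point estimation in panel data from the least squares and maximum likelihood viewpoints. arXiv:1708.05836.
\bibitem{BBM19} Bhattacharjee, M., Banerjee, M. and Michailidis, G. (2019). Change point estimation in panel data with temporal and cross-sectional dependence. arXiv:1904.11101.
\bibitem{EH19} Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. \emph{Ann. Statist.} 47, 2051--2079.
\bibitem{HHRW17} Horv\'ath, L., Hu\v{s}kov\'a, M., Rice, G. and Wang, J. (2017). Asymptotic properties of the CUSUM estimator for the time of change in linear panel data models. \emph{Econometric Theory} 33, 366--412.
\bibitem{KL08} Korostelev, A. and Lepski, O. (2008). On a multi-channel change-point problem. \emph{Math. Methods Statist.} 17, 187--197.
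\bibitem{L56} Lawley, D. N. (1956). A general method for approximating to the distribution of likelihood ratio criteria. \emph{Biometrika} 43, 295--303.
\bibitem{LGS21} Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49, 1081--1112.
\bibitem{PCV23} Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Stat.} 17, 1240--1315.
\bibitem{RPR26} Reale, M., Price, C. and Robertson, B. (2026). Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.
\bibitem{S77} Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. \emph{J. R. Stat. Soc. B} 39, 44--47.
\bibitem{S96} Stryhn, H. (1996). The location of the maximum of asymmetric two-sided Brownian motion with triangular drift. \emph{Statist. Probab. Lett.} 29, 279--284.
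\bibitem{T09} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{VW96} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{WS23} Wang, R. and Shao, X. (2023). Dating the break in high-dimensional data. \emph{Bernoulli} 29, 2879--2901. arXiv:2002.04115.
\bibitem{WS18} Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. \emph{J. R. Stat. Soc. B} 80, 57--83.
\end{thebibliography}

\end{document}
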